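# Sharp Detection Rates for Averaged Projection p-Values: How Far the Projections in RAPTT Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPTT compares two normal means by averaging the p-values of Hotelling tests applied to projected data. We determine how much can be gained by optimizing the projections. We allow any number of projections and any joint law for them, provided that they are independent of the data and have rank at most a fixed fraction of the sample size $n$. As $n\to\infty$, for every covariance matrix and every set of alternatives, the best detection rate of RAPTT is that of the best quadratic form. The lower bound also covers permutation calibration. The upper bound uses the covariance matrix.

We then take identity covariance in dimension $p\le n^2$ and mean differences with at most $s\le p^{1/2-\epsilon}$ nonzero coordinates. The smallest detectable squared standardized distance has order $p^{1/2}$ for the arithmetic mean of the p-values, $(ps)^{1/3}$ for the geometric mean, and $s\log p$ for the harmonic mean. The main tool is an anti-concentration inequality that is uniform over all laws of the projections.

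## 1 Introduction

When there are more variables than observations, Hotelling's test can still be applied after the data are projected to a lower dimension. Different projections give different answers, so several are usually combined. This paper asks how powerful the combination can be made by choosing the projections well.

Let two independent samples of sizes $n_1$ and $n_2$ come from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma>0$. We test
$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .$$
Write $S$ for the pooled sample covariance matrix, and put
$$n=n_1+n_2-2,\qquad \kappa=\frac{n_1n_2}{n_1+n_2},\qquad \delta=\sqrt\kappa\,\Sigma^{-1/2}(\mu_1-\mu_2).$$
For a $p\times k$ matrix $R$ of rank $k$, let $\theta_R$ be the exact $F$ p-value of
$$T_R^2=\kappa(\bar X-\bar Y)^\top R(R^\top SR)^{-1}R^\top(\bar X-\bar Y).$$

Lopes, Jacob and Wainwright (2011) studied this statistic for Gaussian $R$, and Thulin (2014) used random sets of coordinates. Srivastava, Li and Ruppert (2014) proposed RAPTT, which rejects when the average of $\theta_R$ over $m$ random projections is small. Their framework admits a wide class of laws for $R$. They examined two of them and left the optimization over $R$ and $k$ open. They also observed that a difference in a single coordinate, their "needle in a haystack", is hard to detect.

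Srivastava (2026) showed that the null law of RAPTT can depend on $\Sigma$, and restored its level by permutation calibration. Ouyang, Peng, Xu and Qiu (2026) combined Gaussian projections by the Cauchy rule and added a separate maximum statistic to handle sparse alternatives. These papers give sufficient conditions for consistency. They do not say what another law of $R$ could achieve.

For particular statistics, the loss against sparse alternatives is well known. Donoho and Jin (2004) proved it for Fisher's combination of coordinatewise p-values, and Arias-Castro, Candès and Plan (2011) for the analysis of variance. The rate available to unrestricted tests was studied by Baraud (2002). None of this settles the present question. Overlapping projections of different ranks produce a nonlinear statistic with dependent terms and no central limit theorem in general.

We prove a lower bound that holds for all data-independent projections of rank at most a fixed fraction of $n$. It shows that the detection rate of the best RAPTT is the rate of the best quadratic form, whatever the set of alternatives. We also replace the arithmetic mean by the power mean with exponent $r$ (see Vovk and Wang, 2020). For sparse alternatives and identity covariance, the optimal rate changes at $r=0$. The geometric mean has a rate of its own, which is attained by blocks of a specific size. To our knowledge, the lower bounds for $r\ge0$ and this intermediate rate are new.

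Section 2 defines the class of tests and states the anti-concentration inequality. Section 3 gives the lower bound. Section 4 constructs projections that attain it, and Section 5 concludes. All proofs are in the Appendix.

## 2 Averaged Projection Tests

A *design* is a probability measure $\nu$ on projection matrices. For a fixed real $r$, put
$$\bar\theta_r=\Big(\int\theta_R^r\,d\nu\Big)^{1/r}\quad(r\ne0),\qquad \bar\theta_0=\exp\int\log\theta_R\,d\nu .$$
RAPTT is the case where $r=1$ and $\nu$ is the empirical measure of $m$ draws. Taking $\nu$ to be the law of one draw corresponds to $m=\infty$. Fix $\alpha,\gamma\in(0,1)$.

**Assumption 1.** *The design, which may be random, is independent of the data. Its matrices have ranks $1\le k\le\gamma n$.*

The rank may vary within a design. The design may depend on $\Sigma$ and on the set of alternatives.

**Assumption 2.** *The test is calibrated in one of two ways.*

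*(i) It rejects when $\bar\theta_r<u$. The cutoff $u$ may depend on $\Sigma$, $\nu$ and $S$, and the null rejection probability under the true $\Sigma$ is at most $\alpha$.*

*(ii) It rejects when the permutation p-value $\vartheta=(1+K)/(L+1)$ is at most $\alpha$. Here $L\ge1$ other allocations of the observations to the groups are sampled uniformly without replacement, as in Srivastava (2026), and $K$ of them give a value of $\bar\theta_r$ no larger than the observed one.*

The *exact cutoff* is the largest constant $u$ permitted in (i). When $\Sigma=I$, it is the cutoff that the original RAPTT approximates by simulation.

Multiply the pooled data on the right by $\Sigma^{-1/2}$, and on the left by an orthonormal basis of contrasts whose first member compares the two groups. The result is
$$G+e_1\delta^\top,$$
where $G$ is an $(n+1)\times p$ standard Gaussian matrix. Denote its first row by $Z^\top$ and its other rows by $U$. Then $S$ is a function of $U$. The p-value $\theta_R$ depends on $R$ only through the orthogonal projection $P$ onto the range of $\Sigma^{1/2}R$, so we regard $\nu$ as a measure on such projections.

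For $r\ge0$, the test rejects for large values of
$$f=\int\psi_P\,d\nu,\qquad \psi_P=\begin{cases}(1-\theta_R^r)/r,&r>0,\\ -\log\theta_R,&r=0.\end{cases}$$
Define
$$M=\int k^{-1/2}P\,d\nu,\qquad \sigma=\|M\|_F .\tag{1}$$

**Lemma 1.** *Let $r\ge0$ and $\eta>0$. There is $\varepsilon>0$, depending only on $(\eta,r,\gamma)$, with the following property. For all $n\ge n_0(\gamma)$, all $p$, every nonrandom design satisfying Assumption 1, and every function $u$ of $U$,*
$$\Pr\{|f(G)-u(U)|\le\varepsilon\sigma\}\le\eta .$$

Thus no design can place appreciable null mass just short of the cutoff, where a tiny signal would push it across. A lower bound on the variance of $f$ would not exclude this.

## 3 The Lower Bound

All limits are taken as $n\to\infty$. The dimension, the covariance matrix, the design and the alternatives may vary with $n$. For a prior $\pi$ on $\delta$, put $\lambda_P=\delta^\top P\delta$ and
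$$B_\pi=E_\pi\,\delta\delta^\top,\qquad \tau_\pi=\sup_P\ \sqrt{p/k}\ E_\pi\min\{\lambda_P^2/k,\ \lambda_P\}.$$
The supremum runs over nonzero orthogonal projections $P$, and $k$ is the rank of $P$.

**Theorem 1.** *Under Assumptions 1 and 2, the $\pi$-average power is at most $\alpha+o(1)$ in each of the following cases.*

*(a) $r>0$ and $\|B_\pi\|_F\to0$.*

*(b) $r=0$, $\|B_\pi\|_F\to0$ and $\tau_\pi\to0$.*

Part (a) involves the prior only through its second moments. For example, let $\mu_1-\mu_2$ equal $d$ in one uniformly chosen coordinate and zero elsewhere. Then every version of RAPTT is powerless on average when $\kappa d^2\|\Sigma^{-1}\|_F/p\to0$.

## 4 Choice of $R$ and $k$

### 4.1 General alternatives

For a set $\Theta$ of values of $\delta$, let $b(\Theta)$ be the infimum of $\|B_\pi\|_F$ over priors on $\Theta$. Let $B_*$ be the element of least Frobenius norm in the closed convex hull of $\{\delta\delta^\top:\delta\in\Theta\}$. Then $\|B_*\|_F=b(\Theta)$, and $\delta^\top B_*\delta\ge b(\Theta)^2$ on $\Theta$. Consequently
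$$b(\Theta)=\sup_{0\ne A\succeq0}\ \inf_{\delta\in\Theta}\frac{\delta^\top A\delta}{\|A\|_F}.$$
Up to a factor $\sqrt2$, this is the best worst-case signal-to-noise ratio of a quadratic form when $\Sigma$ is known. Extremal problems of this kind are classical in minimax testing (Ingster and Suslina, 2003).

**Theorem 2.** *Let $r>0$.*

*(a) If $b(\Theta)\to0$, then under Assumptions 1 and 2 the minimum power over $\Theta$ is at most $\alpha+o(1)$.*

*(b) If $b(\Theta)\to\infty$, there is a law of rank-one projections, depending on $\Sigma$ and $\Theta$, for which the minimum power over $\Theta$ tends to one. The test uses the exact cutoff and any number $m\in[p,\infty]$ of independent draws.*

This solves the choice of $R$ and $k$ at the level of rates. When $\Sigma$ is known, $k=1$ suffices, and the direction should be drawn according to $B_*$.

### 4.2 Sparse alternatives

Let $\Theta(s,a)$ consist of the vectors $\delta$ with at most $s$ nonzero coordinates and $\|\delta\|\ge a$. Put
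$$a_r^2=\begin{cases}p^{1/2},&r>0,\\ (ps)^{1/3},&r=0,\\ s\log p,&r<0.\end{cases}$$

**Theorem 3.** *Let $\Sigma=I$, $p\to\infty$, $n\ge\sqrt p$ and $1\le s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Fix any real $r$.*

*(a) If $a/a_r\to0$, then under Assumptions 1 and 2 the minimum power over $\Theta(s,a)$ is at most $\alpha+o(1)$.*

*(b) If $a/a_r\to\infty$, there is a design satisfying Assumption 1 for which the test with the exact cutoff has minimum power tending to one.*

*(c) For $r=0$, the design in (b) can be a partition of the coordinates into blocks of size about $(p/s^2)^{1/3}$. With this design, (b) also holds under permutation calibration whenever $\alpha(L+1)\ge1$.*

The case $r<0$ is a form of the familiar optimality of maximum tests, and is included for comparison.

The cube root has a simple explanation. Coordinatewise p-values give Fisher's statistic a null standard deviation of $\sqrt p$. Blocks of size $k$ reduce this to $\sqrt{p/k}$. The signal still contributes an amount of order $a^2$, as long as $sk$ is small compared with $a^2$. The two requirements balance at $a^2=(ps)^{1/3}$. Part (a) shows that overlapping, rotating or reweighting the blocks cannot improve this order.

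### 4.3 On the needle in a haystack

Srivastava, Li and Ruppert (2014, Section 4.3) take $\Sigma=I$, $n_1=n_2$, $p$ and $k$ proportional to $n$, and a difference $d$ in one coordinate. They state that their consistency condition requires $d\gg n^{1/4}$. This rests on evaluating the projected squared distance as being of order $d^2/n$. Their normalized blocks have bounded length, so the order is in fact $d^2$, and the condition becomes $d\gg n^{-1/4}$.

Theorem 3 with $s=1$ shows that the corrected rate cannot be improved by any design satisfying Assumption 1. Changing the mean does improve it.

| Mean of the p-values | Smallest detectable order of $d$ |
|---|---|
| arithmetic, or any $r>0$ | $n^{-1/4}$ |
| geometric | $n^{-1/3}$ |
| harmonic, or any $r<0$ | $(\log n/n)^{1/2}$ |

## 5 Conclusion

Optimizing the projections takes RAPTT exactly as far as a quadratic test, in terms of rates. To go further against sparse alternatives, the rule for combining the p-values has to change. The permutation test in Theorem 3(c) has level $\alpha$ for every $\Sigma$. In the setting of that theorem, it detects alternatives against which every arithmetic-mean test in our class is powerless.

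Our results do not give sharp constants. They do not cover projections chosen from the data, or ranks with $k/n\to1$.

## Appendix

Constants $c,C$ depend only on $r$ and $\gamma$, unless indicated otherwise. For matrices, $\|\cdot\|$ is the operator norm. We write $V=O_*(x)$ if $E|V|^q\le C_qx^q$ for each fixed $q$ and all large $n$. Only finitely many $q$ are needed.

We use the Gaussian Poincaré inequality and Wiener chaos expansions (Nualart, 2006). We also use Gebelein's (1941) inequality in the following form. If two Gaussian vectors have largest canonical correlation $\rho$, then order-$j$ chaos components of functions of them have correlation at most $\rho^j$ in absolute value.

Write $P=RR^\top$, where $R$ has orthonormal columns $R_i$. Let $y^\top$ be the first row of $GR$, and $U_R$ the remaining rows. Put
$$W=U_R^\top U_R,\quad \Omega=nW^{-1},\quad z=W^{-1}y,\quad Q=y^\top z,\quad \ell=n-k+1 .$$
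Then $Q\sim\chi^2_k/\chi^2_\ell$. For $r\ge0$ we have $\psi=H(Q)$ with $H$ increasing. The gradient and Hessian of $\psi$ in $y$ are
$$w=2H'(Q)z,\qquad \Xi=2H'(Q)W^{-1}+4H''(Q)zz^\top .$$
If $R$ is replaced by $RO$ with $O$ orthogonal, then $Q$ is invariant, while $z$, $w$ and $\Xi$ are equivariant. Lemmas 2–4 assume $r\ge0$.

**Lemma 2.** *(a) We have $Q=O_*(k/n)$, and $\|\Omega\|,\|\Omega^{-1}\|,\|w\|=O_*(1)$. If $k\ge2$, then*
$$H'(Q)=O_*(n/\sqrt k),\qquad QH''(Q)=O_*(n),\qquad \|\Xi\|_F=O_*(1).$$
*If $k=1$, then $\phi(t)=H(t^2/n)$ satisfies $|\phi'|+|\phi''|\le C(1+t^2)$ for $t\ge0$.*

*(b) Between the $\eta$- and $(1-\eta)$-quantiles of $Q$, we have $H'\ge c_\eta n/\sqrt k$ and $QH'\ge c_\eta\sqrt k$. For $x\le1$, the probability that $Q$ lies in a given interval of length $x/n$ is at most $C\sqrt x$.*

**Proof.** The bounds on $Q$ and $\Omega$ are standard for $k\le\gamma n$. For the smallest singular value, see Halko, Martinsson and Tropp (2011, Proposition 10.4).

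The density $g$ of $\log Q$ is log-concave, with
$$\zeta:=-\frac{g'}g=\frac{n+1}2\,\frac Q{1+Q}-\frac k2 .$$
This is a centered multiple of a beta variable, so $\zeta=O_*(\sqrt k)$. The hazard $h=g/\theta$ is the average of $\zeta$ over the upper tail. Hardy's inequality therefore gives $h=O_*(\sqrt k)$. Differentiation gives
$$QH'=h\theta^r,\qquad QH''=H'\{(1-r)h-\zeta-1\}.$$
Above the median, $Q\ge ck/n$. Below it, $h/Q$ is at most twice the density of $Q$, which is at most $Cn/\sqrt k$ when $k\ge2$. This proves the bounds on $H'$ and $QH''$. The bounds on $w$ and $\Xi$ follow from $\|z\|\le\|\Omega\|\|y\|/n$ and $\|z\|^2\le Q\|\Omega\|/n$.

For $k=1$, the logarithmic derivative of the Student density is at most $2t$ in absolute value. Its hazard is therefore at most $C(1+t)$. This gives the bounds on $\phi$, and also on $w$ because $|w|=\phi'\sqrt\Omega$.

For (b), $\log Q$ has variance at most $C/k$. Log-concavity gives $g\ge c\sqrt k\min(\theta,1-\theta)$, and the quantiles in question are at most $C_\eta k/n$. The last assertion follows from the bound on the density of $Q$ if $k\ge2$, and from the bounded Student density if $k=1$. $\Box$

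For a unit vector $v=(v_1,v_*)\in\mathbb R^{n+1}$, let $\nabla_vf=(\nabla_Gf)^\top v\in\mathbb R^p$. Thus $\nabla_{e_1}f=\nabla_Zf$.

**Lemma 3.** *For $A\succeq0$,*
$$E[(\nabla_vf)^\top A\,\nabla_vf]\le C(v_1^2+1/n)\,\sigma\,\|A^{1/2}MA^{1/2}\|_F .$$
*If all ranks are at least 2, then $E\|\nabla_Z^2f\|_F^2\le C\sigma^2$. Both bounds hold for any finite measure $\nu$.*

**Proof.** We have $\nabla_v\psi=Rx$, where $x=\omega w$ and $\omega=v_1-v_*^\top U_Rz$. Given $(y,W)$, the vector $U_Rz$ is uniform on a sphere of radius $\sqrt Q$ in $\mathbb R^n$. Hence $E\|x\|^2\le C(v_1^2+1/n)$. By equivariance, $Ex_i^2=E\|x\|^2/k$.

For two projections $P,\tilde P$, choose bases with $R_i^\top\tilde R_j=\rho_i1\{i=j\}$. Then $\sum\rho_i^2=\operatorname{tr}(P\tilde P)$, and the pairs $(GR_i,G\tilde R_i)$ are independent. The variable $x_i$ is odd in the $i$th column and even in the others, so $Ex_i\tilde x_j=0$ for $i\ne j$. Gebelein's inequality, applied conditionally on the other columns, gives
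$$|Ex_i\tilde x_i|\le C(v_1^2+1/n)\,\rho_i\,(k\tilde k)^{-1/2}.$$
By the Cauchy–Schwarz inequality,
$$\iint\frac{\sum_i\rho_i|R_i^\top A\tilde R_i|}{\sqrt{k\tilde k}}\le\Big(\iint\frac{\operatorname{tr}(P\tilde P)}{\sqrt{k\tilde k}}\Big)^{1/2}\Big(\iint\frac{\operatorname{tr}(PA\tilde PA)}{\sqrt{k\tilde k}}\Big)^{1/2}=\sigma\|A^{1/2}MA^{1/2}\|_F .$$
This proves the first bound.

The inner product of the two Hessians is $\sum_{ij}\rho_i\rho_j\Xi_{ij}\tilde\Xi_{ij}$. Use $2\rho_i\rho_j\le\rho_i^2+\rho_j^2$ and $\sum_jE\Xi_{ij}^2\le C/k$. The expectation is then at most $C\operatorname{tr}(P\tilde P)/\sqrt{k\tilde k}$, and integration gives the second bound. $\Box$

**Lemma 4.** *For every unit vector $v$,*
$$E_\pi E\,|f(G+v\delta^\top)-f(G)|\le C\big(\|B_\pi\|^{1/2}+\|B_\pi\|_F+1\{r=0\}\tau_\pi\big)\,\sigma .$$

**Proof.** Fix $P$, and put $d=R^\top\delta$ and $\lambda=\|d\|^2$. We claim that
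$$E|\psi(G+v\delta^\top)-\psi(G)-\omega d^\top w|\le C\lambda/\sqrt k+C\,1\{r=0\}\min(\lambda^2/k,\lambda).\tag{2}$$
The lemma follows on integrating (2). Indeed, $\int E_\pi\lambda k^{-1/2}d\nu=\operatorname{tr}(B_\pi M)\le\|B_\pi\|_F\sigma$, and $\int\sqrt{k/p}\,d\nu=\operatorname{tr}M/\sqrt p\le\sigma$. The linear terms integrate to $\delta^\top\nabla_vf$, whose mean square is at most $C\|B_\pi\|\sigma^2$ by Lemma 3.

The law of an invariant quantity does not change if $d$ is made uniform on its sphere. The likelihood ratio of this mixture has null second moment $Ee^{d^\top\tilde d}\le e^{\lambda^2/(2k)}$, where $\tilde d$ is an independent copy of $d$. Its Kullback–Leibler divergence $\mathcal K$ is therefore at most $\frac12\min(\lambda^2/k,\lambda)$.

*Case $\lambda>\sqrt k$.* Bound the three terms of (2) separately. We have $E\psi(G)\le1$ and $E|\omega d^\top w|\le C\sqrt{\lambda/k}$. If $r>0$, then $\psi\le1/r$. If $r=0$, then $Ee^{\psi(G)/2}=2$, so the entropy inequality gives $E\psi(G+v\delta^\top)\le2(\mathcal K+\log2)$.

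*Case $\lambda\le\sqrt k$.* Along the path $G+tv\delta^\top$, $0\le t\le1$, the $O_*$ bounds for invariant quantities remain valid by the Cauchy–Schwarz inequality. Dots denote derivatives in $t$. Differentiation gives
$$\dot Q=2\omega z^\top d,\qquad \ddot Q=2\big\|W^{-1/2}\{\omega d-(z^\top d)U_R^\top v_*\}\big\|^2-2\|v_*\|^2(z^\top d)^2 .$$
Since $\omega^2\le1+Q$ and $(z^\top d)^2\le Q\,d^\top W^{-1}d$, we get
$$|\ddot\psi|\le C(1+Q)\{H'\,d^\top W^{-1}d+|QH''|\,(z^\top d)^2/Q\}.$$

Let $k\ge2$. The first term is $O_*(\lambda/\sqrt k)$. So is the second when $k$ is bounded, because $(z^\top d)^2/Q\le d^\top W^{-1}d$. For $k$ above a fixed constant, the required moments of $k/(nQ)$ are bounded. Also $z^\top d=O_*((\sqrt\lambda+\lambda)/n)$, as conditioning on $W$ shows. The second term then has mean at most $C(\lambda+\lambda^2)/k\le C\lambda/\sqrt k$. Taylor's formula gives (2).

For $k=1$, write $\psi=\phi(|T|)$ with $T=\sqrt n\,y/\|U_R\|$. Here $\dot T=O_*(|d|)$ and $\ddot T=O_*(d^2)$, so the smooth part of the remainder has mean $O(d^2)$. The path has at most one kink, and only if $|y|\le|d|$ at $t=0$. This event has probability at most $|d|$. The jump of $\dot\psi$ is at most $C|d|\sqrt n/\chi$, where $\chi$ is the length of the component of $U_R$ orthogonal to $v_*$. Since $\chi$ is independent of $y$, the kink also contributes $O(d^2)$. $\Box$

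**Proof of Lemma 1.** Write $D_AF=Z^\top A\nabla_ZF$ for symmetric $A$. We use integration by parts in the manner of Bouleau and Hirsch (1991). Let $\mathcal E=\{|F-u(U)|\le x\}$, and let $F_x$ be $F-u(U)$ truncated at $\pm x$. Then
$$E[1_{\mathcal E}D_AF]=E[F_x\,(Z^\top AZ-\operatorname{tr}A)]\le\sqrt2\,x\|A\|_F .\tag{3}$$
Suppose that $\Pr\{|f-u(U)|\le\varepsilon\sigma\}\ge2\eta$. We show that this is impossible for small $\varepsilon$, which suffices because $\eta$ is arbitrary. Numbered constants may depend on $\eta$.

*Step 1.* We show that, for every event $\mathcal E$ of probability at least $\eta$ and every $0\preceq A\preceq I$,
$$E[1_{\mathcal E}D_Af]\ge c_1\operatorname{tr}(AM)-C_1\sigma .\tag{4}$$
Split $\nu$ into ranks above $k_0$ and ranks at most $k_0$. Each part has $\|M\|_F\le\sigma$, so the two can be treated separately. Put $A_R=R^\top AR$.

For the large ranks, write $D_Af=N+\operatorname{tr}(A\nabla_Z^2f)$, where $N$ is the Gaussian divergence of $A\nabla_Zf$. By Lemma 3,
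$$EN^2\le E\|\nabla_Zf\|^2+E\|\nabla_Z^2f\|_F^2\le C\sigma^2.$$
One projection contributes to the trace the amount
$$2H'\operatorname{tr}(A_RW^{-1})+4H''z^\top A_Rz .$$
The first term is nonnegative. By Lemma 2 it is at least $c_\eta\operatorname{tr}A_R/\sqrt k$ outside an event of probability $\eta/2$. By equivariance, the second term has mean absolute value at most $C\operatorname{tr}A_R/k$. If $k_0=k_0(\eta)$ is large enough, this proves (4) for the large ranks.

For the small ranks, put $d_i=(I-P)AR_i$. Then
$$D_A\psi=y^\top A_Rw+\sum_i(Z^\top d_i)w_i .$$
The mean is $k^{-1}\operatorname{tr}A_R\,E(2QH')\ge c\operatorname{tr}A_R/\sqrt k$. It therefore suffices to show that $\operatorname{Var}(D_Af)\le C_{k_0}\sigma^2$.

For two projections, let $\rho=\|R^\top\tilde R\|$. The first terms are even functions of $GR$ and $G\tilde R$, so their covariance is at most $C_{k_0}\rho^2$.

Next consider $F=(Z^\top d)x$ and $\tilde F=(Z^\top\tilde d)\tilde x$, where $(d,x)=(d_i,w_i)$ and $(\tilde d,\tilde x)=(\tilde d_{i'},\tilde w_{i'})$. The odd function $x$ has chaos kernels $x_j$ of odd order $j$. Since $Pd=0$, the kernels of $F$ are the symmetrized products of $d$ with the $x_j$. Here $d$ is identified with the matrix $e_1d^\top$. Writing $\otimes_1$ for contraction, we obtain
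$$EF\tilde F=\sum_jj!\,\big\{d^\top\tilde d\,\langle x_j,\tilde x_j\rangle+j\,\langle x_j\otimes_1\tilde d,\ \tilde x_j\otimes_1d\rangle\big\}.$$
The two inner products carry factors $\rho^j$ and $\rho^{j-1}$. If $\rho\le1/2$, then $j\rho^{j-1}\le1$, so
$$|EF\tilde F|\le C\{\rho\,|d^\top\tilde d|+\|P\tilde d\|\,\|\tilde Pd\|\}.$$
If $\rho>1/2$, then trivially $|EF\tilde F|\le C\rho^2$.

All these bounds are at most $C_{k_0}\operatorname{tr}(V\tilde V)$, where $V=P+\sum_id_id_i^\top\preceq3P+2APA$. Finally, $\|\int V\,d\nu\|_F\le5\sqrt{k_0}\,\sigma$. This proves the variance bound, and hence (4).

*Step 2.* Let $m_i$ be the eigenvalues of $M/\sigma$, so that $\sum m_i^2=1$. Let $A$ have the same eigenvectors and eigenvalues $\min(m_i/\varepsilon,1)$. Then $\|A\|_F\le1/\varepsilon$, and (3) and (4) give $\sum m_i\min(m_i/\varepsilon,1)\le C_2$. Therefore, for all $t\ge\varepsilon$,
$$\sum_{m_i>t}m_i\le C_2,\qquad \sum_{m_i\le t}m_i^2\le C_2t .\tag{5}$$

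*Step 3.* Let $\Pi_\circ\preceq\Pi$ be orthogonal projections, and put $\bar f=E[f\mid\Pi Z,U]$. We show that, for every event $\mathcal E$ of probability at least $\eta$,
$$E(f-\bar f)^2\le C\sigma\|(I-\Pi)M(I-\Pi)\|_F,\tag{6}$$
$$E|D_{\Pi_\circ}\bar f|\le C\{\operatorname{tr}(\Pi_\circ M)\operatorname{tr}(\Pi M)\}^{1/2},\tag{7}$$
$$E[1_{\mathcal E}D_\Pi\bar f]\ge c_2\operatorname{tr}(\Pi M).\tag{8}$$
Inequality (6) follows from the Poincaré inequality and Lemma 3.

For one projection, $D_{\Pi_\circ}\bar\psi=(R^\top\Pi_\circ Z)^\top\bar w$, where $\bar w=E[w\mid\Pi Z,U]$. Note that $E[w\mid U]=0$. For $k\ge2$, the Poincaré inequality and equivariance give
$$E\|\bar w\|^2\le E\|\Xi R^\top\Pi\|_F^2\le C\operatorname{tr}(\Pi P)/k .$$
For $k=1$, the final bound follows from Gebelein's inequality. Also $E\|R^\top\Pi_\circ Z\|^2=\operatorname{tr}(\Pi_\circ P)$. Two applications of the Cauchy–Schwarz inequality give (7).

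For (8), condition on $(\Pi Z,U)$. The vector $\Omega^{1/2}y$ has squared length $nQ$. It is normal with mean $\bar x=\Omega^{1/2}R^\top\Pi Z$ and covariance $\Lambda\preceq\Omega$. The Poisson mixture formula for the noncentral chi-square law gives
$$\frac d{d\mu}E\,\varphi(\xi^2)=2\mu\,E\,\varphi'(\xi^2+\lambda\chi^2_2),\qquad \xi\sim N(\mu,\lambda),$$
where $\chi^2_2$ is independent of $\xi$. Applying this in an eigenbasis of $\Lambda$ yields
$$D_\Pi\bar\psi=\frac2n\sum_i\bar x_i^2\,E\big[H'(Q+\Lambda_i\chi^2_2/n)\mid\Pi Z,U\big]\ge0 .$$
For small $t>0$, the following hold outside an event of probability $C\sqrt t$:

- $\|\Omega\|\le1/t$ and $\|\Omega^{-1}\|\le1/t$;
- $\|R^\top\Pi Z\|^2\ge t\operatorname{tr}(\Pi P)$, by the small-ball bound for a nonnegative Gaussian quadratic form;
- $Q$ lies between its $t$- and $(1-t)$-quantiles with conditional probability at least $1/2$.

With further conditional probability at least $c_t$, the increment $\Lambda_i\chi^2_2/n$ is too small to carry $Q$ beyond its $(1-t/2)$-quantile. This uses the last assertion of Lemma 2(b). The first assertion then gives $D_\Pi\bar\psi\ge c_t\operatorname{tr}(\Pi P)/\sqrt k$. Choose $t$ with $C\sqrt t\le\eta/2$ and integrate over $\nu$ to obtain (8).

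*Step 4.* Fix a large integer $j_0$. For $0\le j\le j_0$, put $t_j=\varepsilon^{4^{-j}}$, and let $\Pi_j$ project onto the eigenvectors with $m_i>t_j$. By (5), some $j<j_0$ satisfies
$$\operatorname{tr}\{(\Pi_j-\Pi_{j+1})M\}\le C_2\sigma/j_0 .$$
For small $\varepsilon$, (5) also gives $\sigma/2\le\operatorname{tr}(\Pi_jM)\le C_2\sigma$. The rank of $\Pi_{j+1}$ is at most $C_2/t_{j+1}=C_2t_j^{-1/4}$.

Take $\Pi=\Pi_j$. By (5) and (6), the event $\mathcal E=\{|\bar f-u(U)|\le C_3t_j^{1/4}\sigma\}$ has probability at least $\eta$ for a suitable $C_3$. Apply (8), then (7) with $\Pi_\circ=\Pi_j-\Pi_{j+1}$, and then (3). This gives
$$\Big(\frac{c_2}2-\frac{CC_2}{\sqrt{j_0}}\Big)\sigma\le E[1_{\mathcal E}D_{\Pi_{j+1}}\bar f]\le C_4t_j^{1/8}\sigma .$$
Choose $j_0$ so that the left side is at least $c_2\sigma/4$. Since $t_j\le t_{j_0}\to0$ as $\varepsilon\to0$, we reach a contradiction once $\varepsilon$ is below a threshold depending only on $(\eta,r,\gamma)$. $\Box$

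**Proof of Theorem 1.** All bounds below are uniform in the design, so we may condition on it. Put $G_\delta=G+e_1\delta^\top$ with $\delta\sim\pi$. Fix $\eta>0$ and take $\varepsilon$ from Lemma 1.

Under calibration (i), the cutoff for $f$ is a function $u(U)$, which is the same for $G$ and $G_\delta$. The two decisions can differ only if $|f(G)-u(U)|\le\varepsilon\sigma$ or $|f(G_\delta)-f(G)|>\varepsilon\sigma$. By Lemmas 1 and 4, this has probability at most $\eta+o(1)$.

Under calibration (ii), a reference allocation replaces $e_1$ by its own unit contrast $v$. A uniform allocation has $Evv^\top=I/(n+1)$. Excluding the observed allocation leaves
$$Evv^\top\preceq2I/(n+1).\tag{9}$$
Let $O_v$ be the reflection exchanging $e_1$ and $v$. The reference statistic is $f_v(G)=f(O_vG)$, and $f_v(G_\delta)=f(O_vG+v\delta^\top)$. By Lemma 4, both $f_v(G_\delta)-f_v(G)$ and $f(G_\delta)-f(G)$ are $o_P(\sigma)$.

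The gradient of $f_v$ in $Z$ is $(\nabla_vf)(O_vG)$. The Poincaré inequality, Lemma 3 and (9) therefore give
$$E\operatorname{Var}\{f_v(G)\mid U,v\}\le C\sigma^2/n .$$
Apply Lemma 1 with $u(U)=E[f_v(G)\mid U,v]$. It follows that
$$\Pr\{|f(G)-f_v(G)|\le\varepsilon\sigma/2\}\le\eta+o(1).$$
Since $\eta$ is arbitrary, the comparison of $f$ with $f_v$ has the same outcome for $G$ and $G_\delta$ with probability tending to one. Hence $E|\vartheta(G_\delta)-\vartheta(G)|\to0$. As $\vartheta(G)$ is a valid p-value, for every $x>0$,
$$\Pr\{\vartheta(G_\delta)\le\alpha\}\le\Pr\{\vartheta(G)\le\alpha+x\}+o(1)\le\alpha+x+o(1).\qquad\Box$$

**Proof of Theorem 2.**

*Part (a).* Apply Theorem 1(a) to a prior on $\Theta$ with $\|B_\pi\|_F\le b(\Theta)+1/n$.

*Part (b).* Put $b=b(\Theta)$, $\Gamma=B_*/\operatorname{tr}B_*$ and $t=\|\Gamma\|_F\ge p^{-1/2}$. Then $\delta^\top\Gamma\delta\ge bt$ on $\Theta$. We describe $R$ in the standardized coordinates. The direction applied to the original data is $\Sigma^{-1/2}R$.

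Suppose first that $t\ge b^{-1/2}$. Take $R=\xi/\|\xi\|$ with $\xi\sim N(0,\Gamma)$. Since $E\|\xi\|^2=1$ and $\delta^\top\Gamma\delta\ge\sqrt b$, we have $|R^\top\delta|\to\infty$ in probability, uniformly on $\Theta$. Thus $E\bar\theta_r^r\to0$. If $\bar\theta_r\le u$, then at least half of the p-values are at most $2^{1/r}u$. Under $H_0$ this has probability at most $2^{1+1/r}u$. The exact cutoff is therefore bounded away from zero, and the power tends to one.

Now suppose that $t<b^{-1/2}$. Take $R=\Gamma^{1/2}\xi$, where the coordinates of $\xi$ in an eigenbasis of $\Gamma$ are independent random signs. Then $\|R\|=1$ and $ERR^\top=\Gamma$.

Let $\mu(x)$ be the increase in $E\psi$ caused by a projected shift $x$. The Poisson mixture formula gives $\mu(x)\ge c\min(x^2,1)$. The function $\mu$ is even, and it has two bounded derivatives because $\psi$ is bounded. Hence $(\mu')^2\le C\mu$. By the Paley–Zygmund inequality,
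$$\Delta:=E\mu(R^\top\delta)\ge c\min(bt,1)\ge c\sqrt b\,t .$$

For $m=\infty$, the first chaos component of $f(G+e_1\delta^\top)$ is $Z^\top\int\mu'(R^\top\delta)R\,d\nu$. Its variance is at most $C\|\Gamma\|\Delta\le Ct\Delta$. By Gebelein's inequality, the higher components have total variance at most $C\iint(R^\top\tilde R)^2=Ct^2$. Using $m\ge p$ draws adds at most $C/m\le Ct^2$.

The exact cutoff for $f$ therefore exceeds the null mean by at most $O(t)$. Under the alternative, $f$ exceeds the null mean by $\Delta+O_P(t+\sqrt{t\Delta})$. Since $\Delta/t\to\infty$ uniformly on $\Theta$, the result follows. $\Box$

**Proof of Theorem 3.**

*Part (a).* Let $\pi$ choose $s$ coordinates uniformly and give them independent values $\pm a/\sqrt s$. Then $B_\pi=a^2I/p$, so $\|B_\pi\|_F=a^2/\sqrt p$. Theorem 1(a) settles the case $r>0$.

For a projection of rank $k$, averaging over the signs and the support gives
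$$E\lambda_P=\frac{a^2k}p,\qquad E\lambda_P^2\le\frac{a^4}{s^2}\Big\{\frac sp\sum_iP_{ii}^2+\frac{s^2}{p^2}(k^2+2k)\Big\}\le\frac{a^4k}{sp}+\frac{3a^4k^2}{p^2}.$$
Using $\min(x,y)\le\sqrt{xy}$, we obtain
$$E\min\Big(\frac{\lambda_P^2}k,\lambda_P\Big)\le\min\Big(\frac{a^4}{sp},\frac{a^2k}p\Big)+\frac{3a^4k}{p^2}\le\sqrt{\frac kp}\,\Big(\frac{a^3}{\sqrt{ps}}+\frac{3a^4}p\Big).$$
If $a^2=o((ps)^{1/3})$, then $\tau_\pi\to0$ and $\|B_\pi\|_F\to0$. Theorem 1(b) settles the case $r=0$.

For $r<0$, the standard calculation (Baraud, 2002) bounds the null second moment of the mixture likelihood ratio by
$$\Big[1+\frac sp\{\cosh(a^2/s)-1\}\Big]^s\le\exp\big(p^{-2\epsilon}e^{a^2/s}\big).$$
This tends to one when $a^2=o(s\log p)$. In that case every level-$\alpha$ test is powerless on average.

*Parts (b) and (c).* For $r>0$, apply Theorem 2(b). Every prior on $\Theta(s,a)$ has $\operatorname{tr}B_\pi\ge a^2$, so $b(\Theta(s,a))\ge a^2/\sqrt p$.

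For $r\le0$ we use the Chernoff bound
$$\Pr(\chi^2_k\ge q\chi^2_\ell)\le Ee^{(\chi^2_k-q\chi^2_\ell)/4}=2^{k/2}(1+q/2)^{-\ell/2}.$$
It gives
$$-\log\theta\ge\frac\ell2\log(1+Q/2)-\frac k2 .\tag{10}$$
Recall also that $Q=\|y\|^2/V$, where $V\sim\chi^2_\ell$ is independent of $y$. Here $y$ includes the projected shift.

For $r<0$, use the $p$ coordinate projections. Then $\min_j\theta_j\le\bar\theta_r\le p^{1/|r|}\min_j\theta_j$, so the exact cutoff is at least $\alpha/p$. Some coordinate has $\delta_j^2\ge a^2/s$. By (10), with probability tending to one,
$$-\log\theta_j\ge\frac n2\log\Big(1+\frac{a^2}{16ns}\Big)-\frac12 .$$
This is of larger order than $\log p$, because both $n$ and $a^2/s$ are. Hence the test rejects.

For $r=0$, put $k_*=\lceil(p/s^2)^{1/3}\rceil$. Partition the coordinates into $J$ blocks with sizes in $[k_*,2k_*)$, and weight the blocks equally. For large $p$, the sizes lie between 2 and $\min(\gamma,1/2)n$. Moreover,
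$$\sqrt J\le a_0^2,\qquad sk_*\le2a_0^2,\qquad a_0^2=o(n).$$
The test rejects for large values of $F=\sum(-\log\theta)$, summed over the blocks. Under $H_0$ the terms are independent standard exponentials, so the exact cutoff is $J+O(a_0^2)$.

Under the alternative, at most $s$ blocks meet the support of $\delta$. Call them active. The other blocks contribute $J+O_P(a_0^2)$. With probability tending to one, every active block has $V\le2n$, and the active blocks together have $\sum\|y\|^2\ge a^2/4$. By (10) and the subadditivity of $\log(1+x)$, they contribute at least
$$\frac n4\log\Big(1+\frac{a^2}{16n}\Big)-sk_* .$$
This is of larger order than $a_0^2$, because both $n$ and $a^2$ are. This proves (b), uniformly over $\Theta(s,a)$.

Finally, consider a reference allocation $v$. The inactive blocks again contribute $J+O_P(a_0^2)$. For an active block, $\beta=Q/(1+Q)$ is the squared length of the projection of $v$ onto the span of that block's data columns. By (9), the sum of $\beta$ over the active blocks is $O_P(sk_*/n)=o_P(1)$.

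The $\mathrm{Beta}(k/2,\ell/2)$ law dominates $\mathrm{Beta}(1,n/2)$ stochastically, so $\theta\ge(1-\beta)^{n/2}$. The active blocks therefore contribute only $O_P(a_0^2)$. Thus a reference statistic reaches the observed one with probability $o(1)$, and $EK=o(L)$. The test fails to reject only if $K\ge\lfloor\alpha(L+1)\rfloor\ge\alpha L/2$. Markov's inequality proves (c). $\Box$
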